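# The pivot rule of maximizing criterion improvement: a larger lower bound, asymptotically sharp in dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Jeroslow's lower bound for the Simplex Algorithm with the pivot rule of maximizing criterion improvement. In fixed dimension $d=2k+\theta\ge 2$, where $\theta\in\{0,1\}$, the rule can take $(2+\theta-o(1))(n/2)^k/k!$ pivots on a simple polytope with at most $n$ facets. It never takes more than $(1+\theta+o(1))\,n^k/(k\cdot k!)$. In dimension four the bounds agree, and the worst case is asymptotic to $n^2/4$.

## 0. Introduction

Following Klee and Minty [9], Jeroslow [7] showed that the Simplex Algorithm remains slow when each pivot goes to the best adjacent vertex. Write the dimension as $d=2k+\theta$, with $\theta\in\{0,1\}$. For fixed $d\ge2$, his theorem gives simple polytopes with at most $n$ facets on which this rule takes at least $(6^{-k^2}-o(1))n^k$ pivots. By McMullen's Upper Bound Theorem [10], there are at most $(1+\theta+o(1))n^k/k!$ vertices. The exponent is therefore right, and the question that remains is the coefficient. How much of the largest possible vertex set can this rule be made to visit?

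Kaibel, Mechtel, Sharir and Ziegler [8, Proposition 4.3] answered this for $d=3$, where the coefficient is $3/2$. For $d\ge4$ we know of no better bound in the literature than the one implicit in Jeroslow's recursion. Even with the best division of the facets and the best initial polytope, that recursion gives only $(2+\theta)/(2k)^k$. Amenta and Ziegler [2] placed his construction in a general theory of deformed products. More recent work [3, 5, 6] treats whole families of pivot rules as the dimension grows, and does not address this coefficient.

We raise the coefficient to $(2+\theta)/(2^k k!)$. The gain over the optimized recursion is the factor $k^k/k!$, which is exponential in the dimension. We also prove an upper bound, valid for all simple polytopes, which shows that the new coefficient is exact for $d=4$. The first few cases are as follows.

| $d$ | stated in [7] | recursion of [7], at best | new lower bound | new upper bound |
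|---|---|---|---|---|
| 4 | $6^{-4}$ | $1/8$ | $1/4$ | $1/4$ |
| 5 | $6^{-4}$ | $3/16$ | $3/8$ | $1/2$ |
| 6 | $6^{-9}$ | $1/108$ | $1/24$ | $1/18$ |
| 7 | $6^{-9}$ | $1/72$ | $1/16$ | $1/9$ |
| 8 | $6^{-16}$ | $1/2048$ | $1/192$ | $1/96$ |

For even $d\ge6$, no deformation of a product of polygons could give this result. Such a product has at most $(n/k)^k$ vertices, and for large $n$ our paths are longer than that. In a product, each facet belongs to one factor. In our polytopes, the same facet serves different factors in different regions.

Three ingredients are borrowed. Sweeping an inner polytope back and forth is the method of [9]. Delaying an outer step by a very short edge is the device of [7]. The pattern of widely separated coefficients is that of the tropical cyclic polytopes [1, 4]. Our task is to make the short edges compatible with the sharing of facets, and to stop each sweep before it reaches facets that an outer factor is using.

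## 1. The main construction

A *greedy path* for a linear functional $\phi$ is an edge path on which $\phi$ strictly increases and each step goes to a neighbor of greatest value. Let $G(d,n)$ be the greatest length of a greedy path on a simple $d$-polytope with at most $n$ facets.

As in [7], a simple polytope is *reversible of length $T$* if it has vertices $p,p^*$ and a functional $\phi$ with the following properties. Started at $p$ with criterion $\phi$, the rule meets no ties and stops at $p^*$ after $T$ pivots. Started at $p^*$ with criterion $-\phi$, it meets no ties and stops at $p$ after $T$ pivots. Let $M(d,n)$ be the greatest such $T$ in dimension $d$ with at most $n$ facets. This is the function of Jeroslow's theorem, and $M(d,n)\le G(d,n)$.

We shall prove that, for $\theta\in\{0,1\}$, all integers $B\ge k\ge1$ and every even $q\ge2$,

$$M\bigl(2k+\theta,\ (2q+3)B+5\bigr)\ \ge\ (2+\theta)\,q^k\binom Bk. \tag{1}$$

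The case $B=k$ is essentially the product construction. The improvement comes from the binomial coefficient.

**Theorem 1.** *For fixed $d=2k+\theta\ge2$,*

$$M(d,n)\ \ge\ \frac{2+\theta}{2^k\,k!}\,n^k-O(n^{k-1/2}).$$

**Proof** (assuming (1)). For large $n$, take $q=2\lceil\sqrt n\,\rceil$ and $B=\lfloor (n-5)/(2q+3)\rfloor$. Then $q(B-k)=n/2-O(\sqrt n)$, and $\binom Bk\ge (B-k)^k/k!$. ∎

The rest of this section proves (1). Fix $k,\theta,B,q$. The inequalities will be indexed by $B$ disjoint *groups* $J_1,\dots,J_B$, each of size $2q+3$. Every increasing sequence of $k$ groups will give a region resembling a product of $k$ polygons. We call the factors *levels*, level $k$ being the outermost.

At each level $\ell=1,\dots,k$, the elements of each group $J_g$ will be listed as

$$m_0,\ \gamma,\ u_1,\ m_1,\ u_2,\ m_2,\ \dots,\ m_{q-1},\ u_q,\ \gamma',\ m_q .$$

The assignment of elements to these places depends on the level. Put $K=2k+1$ and $b=\max(g-\ell,0)$. The places have the following names and *weights*.

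| place | name | weight |
|---|---|---|
| $m_i$ | main element | $0$ |
| $u_i$ | shield | $Kb+\ell$ |
| $\gamma$ | opening gate | $Kb+\ell+\frac12$ if $b>0$; $KB$ if $b=0$ |
| $\gamma'$ | closing gate | $K(b+1)-\ell$ |

An element of weight $w$ will give an edge whose length has order $\varepsilon^w$. Both gates have greater weight than the shields in their list.

Concatenate the lists of $J_1,\dots,J_B$ at level $\ell$. A *position* is a pair $e$ of consecutive elements. There are two kinds.

- The positions from $m_{i-1}$ to $m_i$ form the $i$th *corner* of $J_g$. They have *sign* $\sigma(e)=(-1)^{i-1}$.
- The position joining $J_g$ to $J_{g+1}$ is a *bridge*. It has sign $0$.

In either case we say that $e$ has *scale* $g$.

A *form* is a function $L(x,y)=\lambda(sy-x)$ with $\lambda>0$, and $s$ is its *root*. The positive combinations of two forms with distinct roots are exactly the forms with a root strictly between these two. We write $X\asymp Y$ if $X/Y$ lies between positive constants independent of $\varepsilon$ and of the variable $t$ below.

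To begin, choose forms $L_{j,0}$ with distinct roots, the root lying in $(g,g+1)$ when $j\in J_g$.

**Lemma 2.** *There are $\varepsilon_0>0$, lists as above, and forms $L_{j,\ell}$ for $1\le\ell\le k$, continuous in $\varepsilon\in[0,\varepsilon_0]$, as follows. At each level the roots increase strictly along the list, and those of $J_g$ lie in $(g,g+1)$. Moreover, let $0<\varepsilon\le\varepsilon_0$, let $e$ be a position of level $\ell$ and scale $g$, and let $0\le t\le g$. Consider the system in $(f,\rho)$*

$$\begin{aligned}\rho L_{j,\ell-1}(t,1)+L_{j,\ell}(f,1)&\ge0 &&(j\in J_g),\\ L_{j,\ell}(f,1)&\ge0 &&(j\in J_h,\ h>g).\end{aligned}\tag{2}$$

*(a) The two inequalities of $e$ determine a vertex $(f_e(t),\rho_e(t))$ of (2), with $\rho_e(t)>0$, at which all the others are strict. If $J_h$ is the last group meeting $e$, then $h<f_e(t)<h+1$.*

*(b) For a bridge, $f_e$ is constant. For a corner position, $\sigma(e)f_e'(t)\asymp1$. On leaving the vertex of a corner position, $f$ increases along the edge of the later element of $e$ and decreases along that of the earlier one.*

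*(c) If $e^+$ follows $e$ and their common element has weight $w$, then $f_{e^+}(t)-f_e(t)\asymp\varepsilon^w$.*

**Proof.** We use induction on $\ell$, decreasing $\varepsilon_0$ when necessary. Fix $g$, and let $r_j$ be the root of $L_{j,\ell-1}$ for $j\in J_g$. The order of these roots does not depend on $\varepsilon$.

Take for $m_0,m_2,\dots,m_q$ the elements with the smallest roots, and for $m_1,m_3,\dots,m_{q-1}$ those with the largest. Assign the other $q+2$ elements to the shields and gates so that $r_j$ is monotone from each $m_{i-1}$ to $m_i$.

Put $s_i=g+(i+1)/(q+2)$ and $L_{m_i,\ell}(x,y)=\Lambda^i(s_iy-x)$. The inequality of $m_i$ in (2) is

$$\rho\ge\mu_i(t)(f-s_i),\qquad\text{where }\ \mu_i(t)=\Lambda^i/L_{m_i,\ell-1}(t,1)>0 .$$

Choose $\Lambda$ so that $\mu_i/\mu_{i-1}\ge3$ for all $i,t,\varepsilon$. The lines of $m_{i-1}$ and $m_i$ then meet at a point with $\rho>0$ and abscissa

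$$f_i(t)=s_i+\frac{s_i-s_{i-1}}{\mu_i(t)/\mu_{i-1}(t)-1}\ \in\ (s_i,s_{i+1}).$$

The slopes and these abscissas both increase with $i$. Hence the main lines bound a convex region whose vertices are these $q$ points, in order.

The ratio $\mu_i/\mu_{i-1}$ is a positive multiple of $(r_{m_{i-1}}-t)/(r_{m_i}-t)$. So $f_i'$ is nonzero and has the sign of $r_{m_i}-r_{m_{i-1}}$, which is $(-1)^{i-1}$.

Now insert the shields, and after them the gates. Suppose that $j$ is to be inserted between the currently consecutive elements $a,a'$. By our choice of the list,

$$L_{j,\ell-1}=\alpha L_{a,\ell-1}+\alpha' L_{a',\ell-1}$$

with $\alpha,\alpha'>0$. If $w$ is the weight of $j$, define

$$L_{j,\ell}=\alpha L_{a,\ell}+\alpha' L_{a',\ell}-\varepsilon^w y .$$

Writing $S_j$ for the left side in (2), we get $S_j=\alpha S_a+\alpha'S_{a'}-\varepsilon^w$. Thus $j$ cuts off the vertex $S_a=S_{a'}=0$. The two new vertices lie on opposite sides of it, at horizontal distances $\asymp\varepsilon^w$. A gate has greater weight than the adjacent shield, so for small $\varepsilon$ each cut removes a negligible part of the edges it meets.

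At $\varepsilon=0$ the root of $L_{j,\ell}$ is strictly between those of $L_{a,\ell}$ and $L_{a',\ell}$. This gives the assertion about roots for small $\varepsilon$. Also at $\varepsilon=0$, the two lines of any position in the $i$th corner are distinct and pass through the $i$th original vertex. By Cramer's rule, $f_e-f_i$ and its derivative in $t$ tend uniformly to zero with $\varepsilon$.

Once all groups have been treated, the second line of (2) says, for $g<B$, that $f$ is at most the first root of $J_{g+1}$. This cuts the last ray at the vertex of the bridge. Its abscissa $g+1+1/(q+2)$ is constant, and lies a fixed distance or more from the corners of both adjoining groups. All three assertions follow. ∎

We can now define the polyhedron. Take variables $z_\ell=(x_\ell,y_\ell)$ for $0\le\ell\le k$, and fix $y_k=1$. If $\theta=0$, fix $x_0=0$. If $\theta=1$, impose $0\le x_0\le y_0$. There are $d=2k+\theta$ free variables. For a large number $R$, let $P$ be given by these conditions and

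$$\sum_{\ell=0}^k R^{g\ell}L_{j,\ell}(z_\ell)\ \ge\ 0\qquad(j\in J_g,\ 1\le g\le B).\tag{3}$$

The criterion function is $\phi=x_k$.

A *state* is a sequence $\mathbf e=(e_0,\dots,e_k)$, where $e_0\in\{0,\theta\}$ and $e_\ell$ is a position of level $\ell$ for $\ell\ge1$. It is *admissible* if, for $1\le\ell<k$, every group meeting $e_\ell$ strictly precedes every group meeting $e_{\ell+1}$. Its *basis* consists of the $2k$ inequalities in its positions and, if $\theta=1$, the inequality that is tight when $x_0=e_0y_0$.

For an admissible state, Lemma 2(a) allows us to define

$$t_0=e_0,\qquad t_\ell=f_{e_\ell}(t_{\ell-1}),\qquad F(\mathbf e)=t_k .$$

A *move* releases one inequality of the basis. At level $\ell\ge1$, the *forward* move releases the earlier element of $e_\ell$ and leads to the next position, if there is one. The *backward* move releases the later element and leads to the preceding position, if there is one. The weight of the move is that of the element retained. If $\theta=1$ there is also a move at level $0$, of weight $0$, which goes forward from $0$ to $1$ or backward from $1$ to $0$.

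Suppose that the criterion is $\delta\phi$, with $\delta=\pm1$. Put $\tau=1$ for a forward move and $\tau=-1$ for a backward move. The *tendency* of a move at level $\ell$ is

$$\delta\,\tau\,\sigma(e_{\ell+1})\cdots\sigma(e_k)\ \in\ \{1,0,-1\}.$$

If a move of weight $w$ joins admissible states $\mathbf e$ and $\mathbf e'$, then Lemma 2(b), (c) and the mean value theorem give

$$\delta\bigl(F(\mathbf e')-F(\mathbf e)\bigr)=(\text{tendency})\cdot X,\qquad X\asymp\varepsilon^w.\tag{4}$$

**Lemma 3.** *Fix $\varepsilon\in(0,\varepsilon_0]$. For large $R$, the basis of every admissible state $\mathbf e$ determines a nondegenerate vertex $v(\mathbf e)$ of $P$, and $\phi(v(\mathbf e))\to F(\mathbf e)$ as $R\to\infty$. The edges at $v(\mathbf e)$ correspond to the moves. If a move leads to an admissible state $\mathbf e'$, its edge ends at $v(\mathbf e')$. If a move leaves a corner position and has tendency $-1$, then $\delta\phi$ decreases along its edge.*

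**Proof.** Let $g_\ell$ be the scale of $e_\ell$, and put $g_0=0$ and $g_{k+1}=B+1$. Substitute

$$z_\ell=R^{g_{\ell+1}+\dots+g_k}\zeta_\ell .$$

This changes neither $z_k$ nor the conditions at level $0$. In the inequality of $j\in J_g$, the exponent of $R$ in term $\ell$ now exceeds that in term $\ell-1$ by $g-g_\ell$. Divide by the largest power of $R$ and let $R\to\infty$. The inequality tends to

$$\begin{aligned}L_{j,\ell-1}(\zeta_{\ell-1})+L_{j,\ell}(\zeta_\ell)&\ge0&&\text{if } g=g_\ell,\\ L_{j,\ell}(\zeta_\ell)&\ge0&&\text{if } g_\ell<g<g_{\ell+1}.\end{aligned}\tag{5}$$

In (5) the equations of the basis are block triangular. The vector $\zeta_0$ is a multiple of $(e_0,1)$. Each $\zeta_{\ell-1}$ determines $\zeta_\ell$, because forms with distinct roots are independent. By admissibility, the two equations of $e_\ell$ are the homogeneous versions of those in (2). The unique solution is therefore

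$$\zeta_\ell=\eta_\ell\,(t_\ell,1),\qquad \eta_k=1,\qquad \eta_{\ell-1}=\rho_{e_\ell}(t_{\ell-1})\,\eta_\ell>0 .$$

Every other inequality is strict there. For $g\ge g_1$ this follows from Lemma 2(a). For $g<g_1$ it follows from $L_{j,0}(e_0,1)>0$, and for the remaining inequality at level $0$ it follows from $\eta_0>0$. Nonsingularity and strict inequalities persist for large $R$. This proves the assertions about vertices. It also proves those about adjacency, since two bases joined by a move share $d-1$ inequalities.

Finally, in (5), release one element of a corner position $e_\ell$. The ratios $t_0,\dots,t_{\ell-1}$ stay fixed, and $(t_\ell,\eta_{\ell-1}/\eta_\ell)$ moves along the corresponding edge of (2). Near the vertex,

$$\phi=f_{e_k}\circ\dots\circ f_{e_{\ell+1}}(t_\ell).$$

If the tendency is $-1$, then $\delta\phi$ has strictly negative derivative along this edge, by Lemma 2(b). This too persists for large $R$. ∎

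By (4), the rule should choose the move of least weight among those of tendency $1$. We next find the path that results from these choices.

Consider partial states $(e_0,\dots,e_\ell)$, with admissibility and tendency defined using $\ell$ in place of $k$. Let $I_\ell$ be the partial state with $e_0=0$ in which, for $1\le i\le\ell$, the position $e_i$ is $(\gamma,u_1)$ in $J_i$.

For $\ell\le g\le B$ and $\delta=\pm1$ we define the *run* $(\ell,g,\delta)$, a sequence of partial states joined by moves. For $\ell=0$ it goes from $0$ to $\theta$ if $\delta=1$, and from $\theta$ to $0$ if $\delta=-1$. It has $\theta$ moves.

For $\ell\ge1$, level $\ell$ passes through all positions from $(\gamma,u_1)$ in $J_\ell$ to $(u_q,\gamma')$ in $J_g$. It does so in this order if $\delta=1$ and in reverse order if $\delta=-1$. The lower levels begin at $I_{\ell-1}$. At the first position visited in each corner of a group $J_h$, level $\ell$ waits while the lower levels perform the run

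$$\bigl(\ell-1,\ h-1,\ \delta\sigma(e_\ell)\bigr).$$

Since $q$ is even, the $q$ lower runs in each group alternate in direction, beginning forward and ending backward. So they fit together. The lower levels are at $I_{\ell-1}$ at both ends of the run, and also whenever level $\ell$ enters or leaves a bridge. Hence all states of the run are admissible. The forward run begins at $I_\ell$, and the backward run returns from its endpoint to $I_\ell$.

**Lemma 4.** *Put $a=g-\ell$. On the run $(\ell,g,\delta)$:*

*(i) Every available move either leads to an admissible partial state within $J_1\cup\dots\cup J_g$, or leaves a corner position with tendency $-1$.*

*(ii) At every state but the last, the next move is the unique move of least weight among those of tendency $1$. Its weight is less than $Ka+\ell+1$.*

*(iii) At the last state, every move of tendency $1$ has weight at least $K(a+1)-\ell$.*

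**Proof.** For $\ell=0$ this is immediate. Let $\ell\ge1$, and assume the lemma for $\ell-1$.

Suppose first that $e_\ell$ is a bridge. The lower state is $I_{\ell-1}$. Its moves have tendency $0$ and change no group. Both moves of level $\ell$ lead to admissible states, and the one in direction $\delta$ has tendency $1$ and weight $0$. So (i) and (ii) hold.

Now let $e_\ell$ lie in a corner of $J_h$, and put $b=h-\ell\le a$. The lower state lies on the run $(\ell-1,h-1,\delta\sigma(e_\ell))$, and its moves have the same tendencies as on that run.

For these lower moves, (i) follows by induction. A move of level $\ell$ within $J_h$ leads to an admissible state. A move to a bridge either has tendency $-1$ or is the next move of the run. This proves (i).

While the lower run is in progress, its next move has weight less than $Kb+\ell$. The move of tendency $1$ at level $\ell$ retains a shield or a gate, and so has weight at least $Kb+\ell$. Thus (ii) holds at these states.

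When the lower run has ended, all lower moves of tendency $1$ have weight at least $K(b+1)-\ell+1$, by (iii) for $\ell-1$. The run never crosses the opening gate of $J_\ell$. Its next move, if any, therefore has one of the weights

$$0,\qquad Kb+\ell,\qquad Kb+\ell+\tfrac12,\qquad K(b+1)-\ell .$$

Each is less than $K(b+1)-\ell+1$. The last occurs only when $b<a$, so each is also less than $Ka+\ell+1$. This completes (ii).

At the end of the forward run, the move of tendency $1$ at level $\ell$ retains the closing gate of $J_g$, of weight $K(a+1)-\ell$. Lower moves of tendency $1$ have greater weight, by induction. The backward run ends at $I_\ell$, where all moves of tendency $1$ retain opening gates of weight $KB\ge K(a+1)$. This proves (iii). ∎

The two runs $(\ell,g,\pm1)$ have the same number $T(\ell,g)$ of moves. We have $T(0,g)=\theta$ and

$$T(\ell,g)=(2q+3)(g-\ell+1)-4+q\sum_{h=\ell}^gT(\ell-1,h-1).$$

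Hence $T(\ell,g)+2\ge q\sum_{h=\ell}^g\bigl(T(\ell-1,h-1)+2\bigr)$. Since $\sum_{h=\ell}^g\binom{h-1}{\ell-1}=\binom g\ell$, induction gives

$$T(k,B)+2\ \ge\ (2+\theta)\,q^k\binom Bk.\tag{6}$$

Choose $\varepsilon$ so small that, in (4), a smaller weight always gives a strictly larger $X$. Then choose $R$ large. By Lemmas 3 and 4, both runs $(k,B,\pm1)$ are greedy paths on $P$, without ties. Indeed, the chosen edge has a positive limiting gain. Every other edge either decreases the criterion or has a strictly smaller limiting gain. Let $v$ and $v^*$ be the first and last vertices of the forward run.

It remains to make $P$ bounded, reversible and simple. First bound the sum of the $d$ slacks that vanish at $v$ by a large constant. This one inequality makes $P$ a polytope, and we may take it to be strict at every $v(\mathbf e)$.

At level $k$, the closing gate gives an edge rising from $v^*$, and the opening gate gives an edge falling from $v$. Choose points $p^*$ and $p$ in their respective relative interiors. Let $\psi^*$ and $\psi$ be the sums of the $d-1$ slacks that vanish on the respective edges. For small $\nu>0$, add

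$$\phi+\nu\psi^*\le\phi(p^*),\qquad \phi-\nu\psi\ge\phi(p).$$

These inequalities are strict at all vertices of both runs. They can only shorten competing edges, so the runs remain greedy and without ties.

The points $p^*$ and $p$ are now nondegenerate vertices, adjacent to $v^*$ and $v$ respectively. They are the unique maximizer and minimizer of $\phi$. Every edge at $p$ other than $pv$ lies in the new facet, where $\phi$ varies by $O(\nu)$, and the same holds at $p^*$. So the rule goes from $p$ to $v$, follows the forward run, and finishes at $p^*$. With criterion $-\phi$ it goes from $p^*$ to $v^*$, follows the backward run, and finishes at $p$.

Finally, a small generic perturbation of the right-hand sides makes the polytope simple. The nondegenerate vertices persist, and the ends of their edges move continuously, so all the strict comparisons survive. The resulting polytope is reversible of length $T(k,B)+2$ and has at most $(2q+3)B+2\theta+3$ facets. With (6), this proves (1), and hence Theorem 1.

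## 2. An upper bound

A greedy pivot passes over all the other improving neighbors, and the path can never return to them. This observation is used in [8] for $d=3$. In higher dimensions we combine it with the Upper Bound Theorem.

We need the following facts about a simple $d$-polytope with at most $n$ facets; see [10] and [12, Chapter 8]. Order the vertices so that every nonempty face has exactly one vertex with no later neighbor in that face. Then the number $h_s$ of vertices with exactly $s$ later neighbors does not depend on the order, and

$$h_s=h_{d-s},\qquad h_s\le\binom{n-d-1+s}{s}.\tag{7}$$

**Theorem 5.** *For fixed $d=2k+\theta\ge2$,*

$$G(d,n)\ \le\ \frac{1+\theta}{k\cdot k!}\,n^k+O(n^{k-1}).$$

**Proof.** Let $v_0,\dots,v_T$ be a greedy path for $\phi$. Order the vertices by $\phi$. Within each level set of $\phi$, break ties by a generic linear functional. For the level set of $v_i$, choose a functional that is maximized at $v_i$.

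This order has the required property. A vertex with no later neighbor in a face maximizes $\phi$ on that face. It then also maximizes the tie-breaking functional on the subface where $\phi$ is greatest, and so it is unique.

For $i<T$, let $U_i$ be the set of later neighbors of $v_i$. Every element of $U_i$ comes after $v_i$, and none comes after $v_{i+1}$. The sets $U_i$ are therefore disjoint. At most $h_s$ of them have size $s$. Hence

$$kT\ \le\ \sum_{i<T}|U_i|+\sum_{s<k}(k-s)h_s\ \le\ \sum_{s=0}^d h_s+\sum_{s<k}(k-s)h_s .$$

By (7), the right side is at most $(1+\theta)n^k/k!+O(n^{k-1})$. ∎

For $k=2$ and $\theta=0$, the coefficients in Theorems 1 and 5 coincide.

**Corollary 6.** *Both $M(4,n)$ and $G(4,n)$ are equal to $n^2/4+O(n^{3/2})$.*

## 3. Concluding comments

Pfeifle [11] showed that an increasing path on a simple 4-polytope with $n$ facets can have $n(n-3)/2$ vertices, the most that the Upper Bound Theorem allows. Corollary 6 thus measures the worst-case benefit of maximizing the improvement in dimension four: asymptotically it is exactly a factor of two.

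Inequality (1) does not require a fixed dimension. Taking an even $q$ near $\sqrt{n/k}$ gives

$$M(d,n)\ \ge\ \frac{\bigl((\tfrac12-o(1))\,n\bigr)^k}{k!}\qquad\text{whenever } n/d\to\infty .$$

The construction also covers approximate maximization. Given $\kappa>1$, we may choose $\varepsilon$ smaller, and then $R$ larger, so that each move of the forward run gains more than $\kappa$ times as much as any competitor. Any rule that always obtains at least $1/\kappa$ of the best improvement then follows the whole run from $v$, even if it uses memory or random choices. The polytope depends on $\kappa$.

For $d\ge5$ we have not determined the coefficient. The ratio of our upper bound to our lower bound is $4/3$ for $d=5$ and $d=6$, and is of order $2^k/k$ in general. The construction spends about half of each outer polygon on shields, whereas the proof of Theorem 5 charges a typical pivot with only $k-1$ skipped vertices. Whether the shields can be arranged more economically remains open.
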